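\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tx}{\theta_{\sf TX}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bR}{\bm{R}}
\newcommand{\br}{\bm{r}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bT}{\bm{T}}
\newcommand{\Fc}{F_{\sf cen}}
\newcommand{\Fm}{F_{\sf mix}}
\newcommand{\Dp}{\Delta_{\sf pub}}
\newcommand{\Ds}{\Delta_{\sf sa}}

\title{The Least Information That Social Learning Must Disclose\\ to Verify One Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
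\maketitle

\begin{abstract}
This work determines how much a network must disclose about the other hypotheses in order to decide whether one hypothesis of interest is true. We consider finitely many hypotheses, independent observations with finite Kullback--Leibler divergences, a connected undirected graph, and all interactive strategies without pre-shared secrets. When messages are public and the hypothesis is globally identifiable, the least asymptotic maximal leakage is $\log\rho$, where $\rho$ is the fractional number of agents needed to rule out every alternative. A streaming strategy with one-bit messages comes arbitrarily close to this limit. For fixed-horizon strategies with unrestricted communication, we find the exact trade-off between the two error exponents and the exponent of a vanishing leakage. When links are private and the observers are the individual agents, who follow the strategy and do not collude, we find the exact error exponents under vanishing leakage. They are governed by the cut vertices of the graph, and on $2$-connected graphs they equal those of a fusion center.
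\end{abstract}

\section{Introduction and Related Work}

In social learning, networked agents identify an unknown state by combining private data with the beliefs of their neighbors \cite{jad,nedic,lalitha}. Bordignon, Matta and Sayed \cite{bms,bmsj} asked whether the agents can verify a single hypothesis without sharing information about all the others. Their agents transmit one entry of the belief vector, and the receivers spread the remaining mass uniformly. Later strategies fill in the missing entries from the receiver's own belief \cite{cirillo} or let the transmitted hypothesis vary at random \cite{kayaalp}, while others quantize or compress the beliefs \cite{mitra,toghani}.

These works restrict the \emph{format} of the messages, which need not restrict their \emph{content}. In the algorithm of \cite{bms}, the log-odds of the transmitted belief drift at a rate that depends on the true state. A listener can therefore identify a hypothesis that was never mentioned (see Sec.~\ref{sec:ex}). This matters because privacy is one of the stated reasons for partial sharing \cite{cirillo}, and because the filling rules treat messages as if they said nothing about the relative merits of the other hypotheses.

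As an example, suppose three sensors monitor a plant that is either healthy or has one of three faults. They want to know whether the plant is healthy, without letting on which fault has occurred. If each sensor detects two of the faults and misses a different one, then no sensor can settle the question alone, and a sensor that raises an objection gives something away. Can a more elaborate conversation avoid this? If not, how much must be disclosed? When nothing needs to be disclosed, what does discretion cost in accuracy?

We answer these questions over all strategies, for independent observations with finite divergences, bidirectional links and no pre-shared secrets. Disclosure is measured by maximal leakage \cite{issa}. There are two settings.

$i)$ In the \emph{public} setting, an outsider hears every message. Theorem~\ref{th:cover} shows that, under global identifiability, the least leakage compatible with learning is the logarithm of a fractional covering number. In the example, the outsider's chance of naming the fault must rise from $1/3$ to $1/2$, and it need not rise further. Vanishing leakage is possible only if some agent could verify the hypothesis alone. Theorem~\ref{th:exp} then gives the exact trade-off between the error and leakage exponents at a fixed horizon.

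$ii)$ In the \emph{self-aware} setting, links are private, and no single agent should learn more about the other hypotheses than its own data tell it. Theorem~\ref{th:graph} determines, for every connected graph, when this is asymptotically possible and at which fixed-horizon error exponents.

Much of the work on private testing protects the observations rather than the state \cite{liao,papa,nmp}; see also the recent work \cite{kurri} on secure distributed testing. The aim of revealing an answer and nothing else comes from secure computation, where the obstacles at two-party links and cut vertices are well known \cite{kush,blaser,beimel}. For a single observer, \cite{zrw} characterizes when an informative statistic can have the same law under several hypotheses, and Lemma~\ref{lem:eq} is a quantitative result of this kind. For two-party functions, \cite{pp} bounds the maximal leakage of a protocol from below by a linear program. We borrow four tools: the Hellinger inequality of \cite{bjks}, the idea of a race between random clocks from the AND protocol of \cite{bgpw}, Fisher's combination of $p$-values \cite{littell}, and private computation among three or more parties \cite{bgw}. The contribution of this work is the three exact characterizations.

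\section{Partial Information and Leakage}

We consider $N\ge2$ agents on a connected undirected graph and a set $\Theta$ of $H$ hypotheses. The hypothesis of interest is $\tx$, and the elements of $\cA\triangleq\Theta\setminus\{\tx\}$ are the \emph{alternatives}. At instant $i$, agent $k$ observes $\bm\xi_{k,i}$, with likelihood $L_k(\xi|\theta)$. Random variables are in bold and logarithms are in base $2$.

We write $\theta\sim_k\theta'$ if $L_k(\theta)=L_k(\theta')$. The equivalence classes of $\sim_k$ on $\cA$ are the \emph{classes of agent $k$}. The alternatives that agent $k$ can tell apart from $\tx$ form the set $\cD_k\triangleq\{\theta\in\cA:\theta\not\sim_k\tx\}$.

\begin{assumption}[Independent data]\label{as:ind}
Given the state, the observations are independent across agents, and independent and identically distributed over time.
\end{assumption}
\begin{assumption}[Finite divergences]\label{as:kl}
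The Kullback--Leibler divergence $D_{\sf KL}[L_k(\theta)\|L_k(\theta')]$ is finite for all $k,\theta,\theta'$.
\end{assumption}
\begin{assumption}[Global identifiability of $\tx$]\label{as:id}
$\bigcup_k\cD_k=\cA$.
\end{assumption}
Assumptions~\ref{as:ind} and~\ref{as:kl} are in force throughout. Without Assumption~\ref{as:id}, not even a fusion center could verify $\tx$.

In a \emph{strategy with horizon $n$}, the \emph{input} $\bz_k$ of agent $k$ consists of its first $n$ observations and a private random seed. The seeds are independent of each other and of the data. The agents send finitely many messages over the links, on a fixed schedule. Each message is a measurable function of the sender's input and of the messages it has received; it may be a real vector, or blank. The \emph{transcript} $\bPi$ is the list of all messages. The \emph{view} $\bV_k$ consists of $\bz_k$ and the messages on the links of agent $k$. Each agent finally accepts or rejects $\tx$ on the basis of its view. Any streaming algorithm, stopped at instant $n$, is such a strategy. The error probabilities are
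\begin{equation}
\alpha_n\triangleq\max_k\PP_{\tx}[k\text{ rejects}],\qquad
\beta_n\triangleq\max_{k}\max_{\theta\in\cA}\PP_\theta[k\text{ accepts}].
\end{equation}
A sequence of strategies \emph{learns} if $\alpha_n,\beta_n\to0$. The \emph{exponent} of a sequence $x_n\ge0$ is $\liminf_n-\frac1n\log x_n$. To \emph{flood} a message is to relay it to all agents.

If $\bm X$ has density $f_\theta$ under $\theta$, with respect to any common dominating measure, let
\begin{equation}\label{eq:G}
G(\bm X)\triangleq\int\max_{\theta\in\cA}f_\theta .
\end{equation}
The best probability of guessing a uniformly drawn alternative from $\bm X$ is $G(\bm X)/(H-1)$, and $\log G(\bm X)$ is the maximal leakage \cite{issa}. Processing $\bm X$ cannot increase $G$. Changing each $f_\theta$ by at most $\epsilon$ in total variation (TV) changes $G$ by at most $H\epsilon$. Since $\int\max\{f_\theta,f_{\theta'}\}=1+\TV(f_\theta,f_{\theta'})$, we also have
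\begin{equation}\label{eq:GTV}
\max_{\theta,\theta'\in\cA}\TV(f_\theta,f_{\theta'})\le G(\bm X)-1\le H\max_{\theta,\theta'\in\cA}\TV(f_\theta,f_{\theta'}).
\end{equation}

\subsection{Public setting}
The leakage to an outsider who hears all messages is
\begin{equation}
\Lambda_n\triangleq\log G(\bPi)\in[0,\log(H-1)].
\end{equation}
It is zero exactly when the transcript has the same law under all alternatives. Equivalently, a Bayesian outsider with a uniform prior always divides the mass outside $\tx$ equally, as the filling rule of \cite{bms} does.

\subsection{Self-aware setting}
Suppose now that each link is heard only by its two endpoints. Agent $k$ already knows something about the alternatives from its data, so we count only the increase
\begin{equation}
\Lambda_{k,n}\triangleq\log G(\bV_k)-\log G(\bz_k).
\end{equation}
Let $G_C$ be \eqref{eq:G} with the maximum restricted to a class $C$ of agent $k$. The class can be estimated from $\bz_k$ with vanishing error, so $G(\bV_k)=\sum_CG_C(\bV_k)-o(1)$ and $G(\bz_k)=\sum_C1-o(1)$. Applying \eqref{eq:GTV} within each class gives
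\begin{equation}\label{eq:class}
\Lambda_{k,n}\to0\iff \TV\big(\PP_\theta^{\bV_k},\PP_{\theta'}^{\bV_k}\big)\to0\ \text{ for all }\theta\sim_k\theta'\text{ in }\cA ,
\end{equation}
where $\PP_\theta^{\bV_k}$ is the law of $\bV_k$ under $\theta$.

\section{Leakage Analysis}

The lower bounds come from running a strategy on data that no single hypothesis would produce. A \emph{profile} is a vector $\sigma\in\cA^N$. Under $\PP_\sigma$ the agents are independent, and agent $k$ draws its observations from $L_k(\sigma_k)$. We identify $\theta\in\cA$ with the constant profile. The symbols $\PP$ and $\EE$ without a subscript refer to $\tx$. By Assumption~\ref{as:kl}, all these measures have the same null sets at any finite horizon. We set
\begin{equation}
\bR_{k,i}(\theta)\triangleq\prod_{t=1}^i\frac{L_k(\bm\xi_{k,t}|\theta)}{L_k(\bm\xi_{k,t}|\tx)},\qquad
D_k(\theta)\triangleq D_{\sf KL}[L_k(\theta)\|L_k(\tx)],\qquad
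D_\sigma\triangleq\sum_kD_k(\sigma_k).
\end{equation}

Given a partition of the agents into \emph{parties}, a list of messages is a \emph{conversation} if each message is a function of the inputs of one prescribed party and of the earlier messages in the list. The transcript is a conversation among the $N$ agents. For any set $U$ of agents, the list $\bPi_U$ of messages crossing between $U$ and its complement is a conversation between these two parties. The next two lemmas are standard in communication complexity \cite{bjks}. We prove them because our messages need not be discrete.

\begin{lemma}[Factorization]\label{lem:fac}
The likelihood ratio of a conversation under $\PP_\sigma$, relative to $\PP$, is a product $\prod_j\br_j(\sigma)$ of positive factors, one per party. The factor $\br_j(\sigma)$, and the conditional law of the inputs of party $j$ given the conversation, depend only on the entries of $\sigma$ in party $j$. If $\sigma_k\sim_k\tx$ for all agents of that party, then $\br_j(\sigma)=1$.
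\end{lemma}
\begin{proof}
Let $\bm g_j\ge0$ be a function of the inputs of party $j$, and let $\mathcal G_t$ be generated by the first $t$ messages. We claim that
\begin{equation}\label{eq:ci}
\EE\Big[\prod_j\bm g_j\Big|\mathcal G_t\Big]=\prod_j\EE[\bm g_j|\mathcal G_t].
\end{equation}
This holds for $t=0$. Suppose it holds for $t-1$ and party $j$ speaks next. Given $\mathcal G_{t-1}$ and the inputs of party $j$, the conditional mean of $\prod_{\ell\ne j}\bm g_\ell$ is $\prod_{\ell\ne j}\EE[\bm g_\ell|\mathcal G_{t-1}]$. This conditioning includes $\mathcal G_t$, so the left side of \eqref{eq:ci} equals $\EE[\bm g_j|\mathcal G_t]\prod_{\ell\ne j}\EE[\bm g_\ell|\mathcal G_{t-1}]$. Taking all functions but one equal to $1$ shows that $\EE[\bm g_\ell|\mathcal G_t]=\EE[\bm g_\ell|\mathcal G_{t-1}]$ for $\ell\neq j$, which proves \eqref{eq:ci}.

Let $\mathcal G$ be generated by the whole conversation. Let $\bm Q_j$ be the product of $\bR_{k,n}(\sigma_k)$ over party $j$, and put $\br_j(\sigma)=\EE[\bm Q_j|\mathcal G]$. By \eqref{eq:ci}, the likelihood ratio $\EE[\prod_j\bm Q_j|\mathcal G]$ factorizes as stated, and $\EE_\sigma[\bm g_j|\mathcal G]=\EE[\bm g_j\bm Q_j|\mathcal G]/\br_j(\sigma)$.
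\end{proof}

For a given conversation, let $h(\sigma,\sigma')$ be the $L^2$ distance between the square roots of its densities under $\PP_\sigma$ and $\PP_{\sigma'}$. Recall that $h^2/2\le\TV\le h$.

\begin{lemma}[Splicing]\label{lem:splice}
If the profile $\tau$ agrees with $\sigma$ on some parties and with $\sigma'$ on the others, then $h(\sigma,\tau)\le\sqrt2\,h(\sigma,\sigma')$.
\end{lemma}
\begin{proof}
Let $\tau'$ make the opposite choices. By Lemma~\ref{lem:fac}, the square roots of the likelihood ratios under $\sigma,\sigma',\tau,\tau'$ have the form $\bm a\bm b$, $\bm a'\bm b'$, $\bm a\bm b'$, $\bm a'\bm b$. Hence
\[
h^2(\sigma,\tau)+h^2(\sigma',\tau')=4-2\EE[(\bm a^2+\bm a'^2)\bm b\bm b']\le4-4\EE[\bm a\bm a'\bm b\bm b']=2h^2(\sigma,\sigma').\qedhere
\]
\end{proof}

\subsection{Public setting}

The fractional covering number of the alternatives by the agents is
\begin{equation}\label{eq:rho}
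\rho\triangleq\min\Big\{\sum_kw_k\ :\ w_k\ge0,\quad \sum_{k:\,\theta\in\cD_k}w_k\ge1\ \text{ for all }\theta\in\cA\Big\}.
\end{equation}
Under Assumption~\ref{as:id} we have $1\le\rho\le H-1$, and $\rho=1$ if, and only if, $\cD_k=\cA$ for some $k$.

\begin{theorem}[Least leakage]\label{th:cover}
Let Assumptions~\ref{as:ind}--\ref{as:id} hold.

\noindent(a) Every strategy satisfies
\begin{equation}\label{eq:lower}
2^{\Lambda_n}\ge\rho\,\big(1-\beta_n-NH\alpha_n^{1/(N+1)}\big)-H\beta_n .
\end{equation}
In particular, learning implies $\liminf_n\Lambda_n\ge\log\rho$.

\noindent(b) For every $\epsilon>0$ there is a streaming strategy, in which each agent sends one bit per instant, whose entire infinite transcript has leakage at most $\log\rho+\epsilon$. Its error probabilities decay exponentially. Hence, almost surely, all agents are correct from some instant on.
\end{theorem}

\begin{proof}[Proof of (a)]
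Drop the index $n$. Let agent $1$ send its decision as one more message, and call the longer transcript $\bPi'$. Splitting \eqref{eq:G} according to this decision gives $G(\bPi')\le2^\Lambda+H\beta$. Let $\br_k(\theta)$ be the factor of agent $k$ in Lemma~\ref{lem:fac} for $\bPi'$. The outsider can compute
\[
\bm\kappa\triangleq\arg\max_k\ \max_{\theta'\in\cA}\br_k(\theta'),
\]
with ties broken by index. We show that agent $\bm\kappa$ can, with high probability, tell the true alternative from $\tx$.

Fix $\theta\in\cA$ and $M>0$. Separating the two decisions of agent $1$, and changing measure on the event of rejection, we get
\begin{equation}\label{eq:w1}
\PP_\theta\Big[\prod_k\br_k(\theta)\le M^N\Big]\le\beta+M^N\alpha .
\end{equation}
If $\theta\notin\cD_\ell$, then $\br_\ell(\theta)=1$. For every $\theta'\in\cA$ it follows that
\[
\EE_\theta[\br_\ell(\theta')]=\EE\Big[\br_\ell(\theta')\prod_{k\ne\ell}\br_k(\theta)\Big]=1,
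\]
since the product is the likelihood ratio of a profile. By Markov's inequality,
\begin{equation}\label{eq:w2}
\PP_\theta\big[\br_\ell(\theta')>M\text{ for some }\theta'\in\cA\text{ and some }\ell\text{ with }\theta\notin\cD_\ell\big]\le N(H-1)/M .
\end{equation}
Outside the events in \eqref{eq:w1} and \eqref{eq:w2}, some factor exceeds $M$, and only agents with $\theta\in\cD_k$ have such a factor. Take $M=\alpha^{-1/(N+1)}$, or let $M\to\infty$ if $\alpha=0$. Then
\[
\PP_\theta[\theta\in\cD_{\bm\kappa}]\ge c\triangleq1-\beta-NH\alpha^{1/(N+1)} .
\]
Thus the weights $w_k=\max_{\theta\in\cA}\PP_\theta[\bm\kappa=k]$ satisfy $\sum_{k:\theta\in\cD_k}w_k\ge c$ for all $\theta\in\cA$. Consequently $c\rho\le\sum_kw_k=G(\bm\kappa)\le G(\bPi')$, which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $w$ attain \eqref{eq:rho} and fix $\eta>0$. Agent $k$ \emph{objects} at instant $i$ if $\bR_{k,i}(\theta)>1$ for some $\theta\in\cD_k$. Its status is \emph{right} if it objects exactly when the true state belongs to $\cD_k$. If the true state is outside $\cD_k$, its data have the same law as under $\tx$. Markov's inequality for $\bR_{k,i}(\theta)^{\pm1/2}$ therefore shows that, under every state, the probability that some status is wrong at some instant after $i$ is exponentially small in $i$. Choose $i_0$ so that this probability is at most $\eta$ for $i=i_0$.

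Each agent draws, once and for all, a private clock $\bT_k\in\{1,2,\dots,\infty\}$ with
\[
\PP[\bT_k>t]=e^{-\eta w_kt},\qquad t=0,1,\dots
\]
The agents are silent up to instant $i_0$. Afterwards, time is divided into epochs. Epoch $j$ has $2^j$ rounds, and in each round the agents take turns in the order $1,\dots,N$. A turn lasts $N$ instants, which is enough to flood one bit. On its turn in round $t$, agent $k$ floods an alarm if $t=\bT_k$, it currently objects, and there has been no alarm in this epoch. All agents reject $\tx$ exactly when the last completed epoch contained an alarm.

Let $\theta\in\cA$ be true, and let $\bm X$ be the lexicographically smallest pair $(\bT_k,k)$ among the agents with $\theta\in\cD_k$. If all statuses after $i_0$ are right, the infinite transcript is a function of $\bm X$, and this function does not depend on $\theta$. By the constraints in \eqref{eq:rho}, the first entry of $\bm X$ is almost surely finite, and
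\[
\PP_\theta[\bm X=(t,k)]\le(1-e^{-\eta w_k})\prod_{\ell:\,\theta\in\cD_\ell}e^{-\eta w_\ell(t-1)}\le\eta w_k\,e^{-\eta(t-1)} .
\]
The last bound does not depend on $\theta$. Summing over $t$ and $k$, and allowing for wrong statuses, we obtain
\[
G(\bPi)\le\rho\,\frac{\eta}{1-e^{-\eta}}+H\eta ,
\]
which tends to $\rho$ as $\eta\to0$.

There is $c>0$ such that, at every large instant $n$, the last completed epoch began after $cn$ and had at least $cn$ rounds. An error at $n$ requires a wrong status after $cn$ or, under an alternative, a first entry of $\bm X$ greater than $cn$. Both events have exponentially small probability. The Borel--Cantelli lemma completes the proof.
\end{proof}

Theorem~\ref{th:cover} says that a network which reliably rejects $\tx$ in public must expose a witness against it. The most it can do is to choose the witness at random. The limit depends neither on the graph nor on the strength of the signals, and real-valued messages cannot improve on single bits.

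We turn to the cost in accuracy of making the leakage vanish. For $b>0$, define
\begin{equation}
F_\sigma(b)\triangleq\sup_{0<s<1}\frac{-sb-\log m_\sigma(s)}{1-s},\qquad m_\sigma(s)\triangleq\prod_k\EE\big[\bR_{k,1}(\sigma_k)^s\big].
\end{equation}
This function is finite, convex and nonincreasing, hence continuous, and $F_\sigma(0^+)=D_\sigma$. We use two classical bounds. Consider tests based on all $N$ inputs that reject with probability at most $\alpha_n$ under $\tx$ and accept with probability $\gamma_n$ under $\PP_\sigma$.
\begin{itemize}
\item[(T1)] If $\gamma_n$ has exponent at least $b>0$, then $\alpha_n$ has exponent at most $F_\sigma(b)$. This is Hoeffding's bound; see \cite{hoeffding} and \cite[Ch.~16]{pw}.
\item[(T2)] If $\gamma_n\to0$, then $\alpha_n$ has exponent at most $D_\sigma$. Indeed, data processing gives $nD_\sigma\ge(1-\gamma_n)\log(1/\alpha_n)-1$.
\end{itemize}
Let
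\begin{equation}
\Fc(b)\triangleq\min_{\theta\in\cA}F_\theta(b),\qquad
\Fm(b)\triangleq\min_{\sigma\in\cA^N}F_\sigma(b),\qquad
\Dp\triangleq\Fm(0^+)=\sum_k\min_{\theta\in\cA}D_k(\theta).
\end{equation}
The curve $\Fc$ is that of a fusion center with no constraint on leakage. The curve $\Fm\le\Fc$ is that of a fusion center that must also reject data in which different agents see different alternatives.

Our strategies set aside the last $n_0$ observations, where $n_0$ is the constant in Lemma~\ref{lem:eq}. Put $n'=n-n_0$. Let $\bm p_k(\theta)$ be the distribution function of $\bR_{k,n'}(\theta)$ under $\theta$, evaluated at the observed value, and define the \emph{score} $\bS_k(\theta)\triangleq\lfloor-\log\bm p_k(\theta)\rfloor$. Since $\bm p_k(\theta)$ is a $p$-value,
\begin{equation}\label{eq:tail}
\PP_\theta[\bS_k(\theta)\ge j]\le2^{-j},\qquad j=0,1,\dots
\end{equation}
If $N$ independent nonnegative integer variables obey this tail bound, then a union bound over the ways of splitting an integer $t$ into $N$ parts shows that their sum reaches $t$ with probability at most
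\begin{equation}\label{eq:sum}
u(t)\triangleq(t+1)^N2^{-t}.
\end{equation}

\begin{lemma}[Scores under $\tx$]\label{lem:score}
For every profile $\sigma$ and $t>0$, we have $\PP[\sum_k\bS_k(\sigma_k)<t]\le2^{-n'F_\sigma((t+N)/n')}$.
\end{lemma}
\begin{proof}
Fix $0<s<1$. Let $\bR=\prod_k\bR_{k,n'}(\sigma_k)$ and $M=\EE[\bR^s]=m_\sigma(s)^{n'}$. By Markov's inequality, $\PP_\sigma[\bR\le y]\le y^{1-s}\EE_\sigma[\bR^{s-1}]=y^{1-s}M$. By independence, $\prod_k\bm p_k(\sigma_k)$ is at most this distribution function evaluated at $y=\bR$. On the event in question, $\prod_k\bm p_k(\sigma_k)>2^{-t-N}$, and so $\bR>y_0\triangleq(2^{t+N}M)^{-1/(1-s)}$. Finally,
\[
\PP[\bR>y_0]\le My_0^{-s}=2^{[s(t+N)+\log M]/(1-s)},
\]
and we optimize over $s$.
\end{proof}

In the \emph{score test}, the agents flood all their scores and accept if $\min_{\theta\in\cA}\sum_k\bS_k(\theta)\ge\lceil nb\rceil$. By \eqref{eq:sum} and Lemma~\ref{lem:score}, its $\beta_n$ and $\alpha_n$ have exponents at least $b$ and $\Fc(b)$. The scores may reveal the true alternative. The next lemma shows that an agent can publish its smallest score, less two units, while revealing nothing about it.

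\begin{lemma}[Equalization]\label{lem:eq}
There is $n_0$ such that, for all $n>n_0$, each agent can compute from its input a nonnegative integer $\bY_k\ge\min_{\theta\in\cA}\bS_k(\theta)-2$ with
\[
\PP_\theta[\bY_k=j]=2^{-j-1}\qquad\text{for all }j\ge0\text{ and all }\theta\in\cA .
\]
\end{lemma}
\begin{proof}
Let $\bm Z=\max\{0,\min_\theta\bS_k(\theta)-2\}$, and let $\Phi_C$ be its distribution function when the state is in class $C$. By \eqref{eq:tail}, $\Phi_C(j)\ge7/8$ for $j\ge0$, and $\Phi_C(j)-\Phi_C(j-1)\le2^{-j-2}$ for $j\ge1$. The target distribution function is $\Phi(j)=1-2^{-j-1}$. The increments of $\Phi/\Phi_C$ are $q_C(0)=1/(2\Phi_C(0))$ and
\[
q_C(j)=\frac{2^{-j-1}}{\Phi_C(j)}-\Phi(j-1)\,\frac{\Phi_C(j)-\Phi_C(j-1)}{\Phi_C(j)\,\Phi_C(j-1)},\qquad j\ge1 .
\]
The subtracted term lies between $0$ and $\frac{32}{49}2^{-j-1}$. Therefore
\begin{equation}\label{eq:q}
\tfrac13\,2^{-j-1}\le q_C(j)\le\tfrac87\,2^{-j-1},\qquad\sum_{j\ge0}q_C(j)=1 .
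\end{equation}
If $\bm W$ has law $q_C$ and is independent of $\bm Z$, then $\bY_k=\max\{\bm Z,\bm W\}$ has distribution function $\Phi$. It remains to draw $\bm W$ without knowing $C$.

Choose $n_0$ so that every agent can identify its class from $n_0$ observations with probability at least $9/10$, under each alternative. Let $K$ be the stochastic matrix whose entry $K_{CC'}$ is the probability of guessing $C'$ when $C$ is true. In the maximum row-sum norm, $\|I-K\|\le1/5$, so $\|K^{-1}-I\|\le1/4$. For each $j$, define the vector $\nu(j)=K^{-1}q(j)$, indexed by the classes. By \eqref{eq:q}, its entries are at least $(\frac13-\frac27)2^{-j-1}>0$. The rows of $K^{-1}$ sum to one, so each $\nu_{C'}(\cdot)$ is a probability mass function. The agent guesses a class $C'$ from the observations set aside and draws $\bm W$ from $\nu_{C'}$. When $C$ is true, $\bm W$ is independent of $\bm Z$ and has law $\sum_{C'}K_{CC'}\nu_{C'}=q_C$.
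\end{proof}

\begin{theorem}[Accuracy under vanishing leakage]\label{th:exp}
Let Assumptions~\ref{as:ind} and~\ref{as:kl} hold. Consider the sequences of strategies for which $\beta_n$ has exponent at least $b>0$.

\noindent(a) If $\Lambda_n$ is required to have exponent at least $\lambda>0$, the largest exponent of $\alpha_n$ is
\begin{equation}\label{eq:region}
\min\big\{\Fc(b),\ \Fm(\min\{b,\lambda\})\big\}.
\end{equation}
For $\lambda\ge b$ this equals $\Fm(b)$, and it is attained with $\Lambda_n=0$ for all $n>n_0$.

\noindent(b) If only $\Lambda_n\to0$ is required, the largest exponent of $\alpha_n$ is $\min\{\Fc(b),\Dp\}$.
\end{theorem}

\begin{proof}
\emph{Converse.} The bound $\Fc(b)$ follows from (T1). For the other bounds, compute $h$ on the full transcript and let $h_*=\max_{\theta,\theta'\in\cA}h(\theta,\theta')$. By \eqref{eq:GTV}, $h_*^2\le2(2^{\Lambda_n}-1)$.

Fix a profile $\sigma$ and put $\theta=\sigma_1$. We pass from $\theta$ to $\sigma$ in fewer than $H$ steps. Each step takes one $\theta'\in\cA$ and assigns it to all agents with $\sigma_k=\theta'$. If a step turns $\tau$ into $\tau'$, Lemma~\ref{lem:splice} gives $h(\tau,\tau')\le\sqrt2\,h(\tau,\theta')\le\sqrt2\,[h(\tau,\theta)+h_*]$. Hence $h(\tau',\theta)+h_*\le(1+\sqrt2)[h(\tau,\theta)+h_*]$, and so $h(\sigma,\theta)\le3^Hh_*$.

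By Lemma~\ref{lem:fac}, the conditional probability $\bm\varphi\in[0,1]$ that agent $1$ accepts, given $\bPi$, is the same under $\sigma$ and under $\theta$. The triangle inequality in $L^2$ gives $\sqrt{\EE_\sigma\bm\varphi}\le\sqrt{\EE_\theta\bm\varphi}+h(\sigma,\theta)$. Therefore
\begin{equation}\label{eq:mixed}
\PP_\sigma[\text{agent $1$ accepts}]\le2\beta_n+4\cdot9^H\,(2^{\Lambda_n}-1)\qquad\text{for every profile }\sigma .
\end{equation}
Now apply (T1) in case (a) and (T2) in case (b), and minimize over $\sigma$.

\emph{Achievability.} Let $t=\lceil n\min\{b,\lambda\}\rceil$ in case (a), and $t=\lceil\sqrt n\,\rceil$ in case (b). The agents flood the variables $\bY_k$. If $\sum_k\bY_k<t$, they reject, and all later messages are blank. This first stage has the same law under all alternatives. Under each of them, it is passed with probability at most $u(t)$. A rejection at this stage implies $\sum_k\bS_k(\sigma_k)<t+2N$ for some profile $\sigma$. By Lemma~\ref{lem:score}, its probability under $\tx$ is at most
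\begin{equation}\label{eq:stage}
H^N\,2^{-n'\Fm((t+3N)/n')} .
\end{equation}
The exponent of \eqref{eq:stage} is $\Fm(\min\{b,\lambda\})$ in case (a), and $\Dp$ in case (b).

In case (a) with $\lambda\ge b$, the agents accept whenever the first stage is passed. Then $\Lambda_n=0$ and $\beta_n\le u(t)$, as required. In the remaining cases, they run the score test whenever the first stage is passed. Then $2^{\Lambda_n}\le1+Hu(t)$, and $\beta_n$ is at most that of the score test. Moreover, $\alpha_n$ is at most \eqref{eq:stage} plus that of the score test.
\end{proof}

Inequality \eqref{eq:mixed} explains the loss. A transcript that cannot tell the alternatives apart also cannot tell whether the agents are all seeing the same one. Each agent's data then count only against the alternative that is hardest for that agent. The two-stage strategy recovers part of the loss by sharing everything, but only on an event that is rare under every alternative.

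\begin{remark}[The original recursion with equalized data]
Suppose $\rho=1$. Let the agents replace each block of $n$ observations by $\bY_k$, using fresh seeds, and run the partial approach of \cite{bms} on these new data, with their exact likelihoods, uniform initial beliefs and a primitive combination matrix. The infinite transcript has zero leakage. All alternatives now have the same likelihood, so uniform filling is exact and the recursion coincides with full sharing. For large $n$, bound \eqref{eq:stage} with $t=1$ shows that some $\bY_k$ has a different law under $\tx$. Full sharing almost surely drives to zero the belief in every hypothesis that some agent can distinguish from the true one \cite{lalitha}. Hence the belief in $\tx$ tends to $1$ if $\tx$ is true and to $0$ otherwise, and the mislearning regime of \cite{bms} disappears.
\end{remark}

\subsection{Self-aware setting}

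With private links, the answer depends on the graph. A graph is \emph{$2$-connected} if it has at least three vertices and remains connected after any one of them is removed. The \emph{blocks} of a connected graph are its maximal $2$-connected subgraphs and its bridges. They meet at cut vertices and are arranged as a tree.

For a bridge $\{k,\ell\}$, write $\theta\approx_{k\ell}\theta'$ if $\theta$ and $\theta'$ are joined by a sequence in $\cA$ whose consecutive terms are related by $\sim_k$ or by $\sim_\ell$. A profile $\sigma$ is \emph{locally consistent} if:
\begin{itemize}
\item for each $2$-connected block $B$, some $\theta\in\cA$ satisfies $\sigma_k\sim_k\theta$ for all $k\in B$;
\item for each bridge $\{k,\ell\}$, we have $\sigma_k\approx_{k\ell}\sigma_\ell$.
\end{itemize}
These conditions depend on $\sigma_k$ only through its class at agent $k$. Define
\begin{equation}
\Ds\triangleq\min\{D_\sigma:\sigma\text{ is locally consistent}\}.
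\end{equation}
Constant profiles are locally consistent, so $\Dp\le\Ds\le\Fc(0^+)$.

\begin{lemma}[Locally consistent profiles go unnoticed]\label{lem:glue}
Suppose that $\Lambda_{k,n}\to0$ for all $k$. Then every locally consistent profile $\sigma$ satisfies
\begin{equation}\label{eq:good}
\TV\big(\PP_\sigma^{\bV_k},\PP_{\sigma_k}^{\bV_k}\big)\to0\qquad\text{for all }k .
\end{equation}
\end{lemma}
\begin{proof}
Call a profile \emph{good} if it satisfies \eqref{eq:good}, and call two sequences of laws \emph{close} if their TV distance tends to zero. Constant profiles are good.

We first show how to modify a good profile $\tau$. Let $U$ be a set of agents and $\theta\in\cA$, and suppose that the laws of $\bPi_U$ under $\tau$ and $\theta$ are close. Let $\tau'$ equal $\theta$ on $U$ and $\tau$ elsewhere. By Lemma~\ref{lem:splice}, the law of $\bPi_U$ under $\tau'$ is close to both. The views in $U$ are functions of $\bPi_U$ and the inputs in $U$. By Lemma~\ref{lem:fac}, their conditional law given $\bPi_U$ is the same under $\tau'$ and $\theta$, so their laws under $\tau'$ and $\theta$ are close. Likewise, the views outside $U$ have close laws under $\tau'$ and $\tau$. Hence $\tau'$ is good.

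We now grow a set of treated agents, together with a good profile $\tau$ such that $\tau_k\sim_k\sigma_k$ for every treated $k$. We start with agent $1$ and the constant profile $\sigma_1$. Following the block tree, we add the blocks one at a time, so that each new block $B$ contains exactly one treated agent $c$. Remove $c$ from the graph, and let $U$ be the component containing $B\setminus\{c\}$. It contains no treated agent. Every link leaving $U$ ends at $c$, so $\bPi_U$ is part of $\bV_c$. Since $\tau$ is good and $\tau_c\sim_c\sigma_c$, \eqref{eq:class} shows that the laws of $\bPi_U$ under $\tau$ and under the constant profile $\sigma_c$ are close.

If $B$ is $2$-connected, take $\theta$ from the definition of local consistency. Then $\theta\sim_c\sigma_c$, so the laws of $\bPi_U$ under $\sigma_c$ and $\theta$ are close by \eqref{eq:class}. If $B$ is a bridge $\{c,\ell\}$, take $\theta=\sigma_\ell$. Now $\bPi_U$ is part of both $\bV_c$ and $\bV_\ell$, and we reach the same conclusion by applying \eqref{eq:class} along the sequence that joins $\sigma_c$ to $\sigma_\ell$. In both cases, assigning $\theta$ to $U$ gives a good profile, and all agents of $B$ can be marked as treated.

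At the end, $\tau_k\sim_k\sigma_k$ for all $k$, so $\PP_\tau=\PP_\sigma$. One more use of \eqref{eq:class} shows that $\sigma$ is good.
\end{proof}

For achievability we use the following result of \cite{bgw}. Three or more parties, pairwise joined by private links, can compute any function of finitely valued arguments without error, in such a way that the law of any one party's seed and messages, given all arguments, depends only on its own argument and the output. As is well known \cite{blaser,beimel}, the same holds on a $2$-connected graph. Each message between nonadjacent parties is split into two uniformly random additive shares, which travel along internally disjoint paths, so that a relay sees only independent noise.

\begin{theorem}[Learning without informing the neighbors]\label{th:graph}
Let Assumptions~\ref{as:ind} and~\ref{as:kl} hold, and consider the sequences of strategies with $\Lambda_{k,n}\to0$ for all $k$. One of them learns if, and only if, $\Ds>0$. Among those for which $\beta_n$ has exponent at least $b>0$, the largest exponent of $\alpha_n$ is
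\begin{equation}\label{eq:sa}
\min\{\Fc(b),\ \Ds\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Converse.} Let $\sigma$ attain $\Ds$. If $\beta_n\to0$, then by Lemma~\ref{lem:glue} every agent accepts with vanishing probability under $\PP_\sigma$. If $\Ds=0$, then $\PP_\sigma=\PP$ and learning fails. In general, (T2) bounds the exponent of $\alpha_n$ by $\Ds$, and (T1) bounds it by $\Fc(b)$.

\emph{Achievability.} By the law of large numbers, there is a positive sequence $\epsilon_n\to0$ such that the event
\begin{equation}\label{eq:typ}
\log\bR_{k,n}(\theta)\ge n\,[D_k(\theta)-\epsilon_n]
\end{equation}
has $\PP_\theta$-probability tending to one, for all $k$ and $\theta\in\cA$. The agents proceed as follows.
\begin{enumerate}
\item Each agent takes its most likely class in $\cA$ as its \emph{label}. It raises an alarm if \eqref{eq:typ} fails for that class.
\item The endpoints of each bridge $\{k,\ell\}$ exchange the $\approx_{k\ell}$-classes of their labels, and raise an alarm if these differ.
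\item The agents of each $2$-connected block privately compute, with fresh randomness, whether their labels have a common element. They raise an alarm if not.
\item Alarms are flooded. If there is none, all agents reject. Otherwise they run the score test.
\end{enumerate}

Let $\theta\in\cA$ be true. With probability tending to one, all labels contain $\theta$ and satisfy \eqref{eq:typ}. On this event there is no alarm and each block outputs ``yes''. On each of its bridges, agent $k$ receives the $\approx_{k\ell}$-class of $\theta$, which is determined by its own label. On this event, therefore, the conditional law of $\bV_k$ given all observations depends only on the observations of agent $k$. Their law depends on $\theta$ only through its class, so \eqref{eq:class} gives $\Lambda_{k,n}\to0$.

Acceptance requires passing the score test, so $\beta_n$ has exponent at least $b$. If there is no alarm, then some locally consistent $\sigma$ satisfies \eqref{eq:typ} with $\theta=\sigma_k$ at every agent $k$. By Markov's inequality and independence, this has probability at most $H^N2^{-n(\Ds-N\epsilon_n)}$ under $\tx$. Adding the error of the score test gives \eqref{eq:sa}. Finally, if $\Ds>0$, then $\Fc(b)>0$ for small $b>0$, and the strategy learns.
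\end{proof}

The criterion can be read directly from the graph. We have $\Ds=0$ exactly when some locally consistent profile has $\sigma_k\notin\cD_k$ for all $k$, and each nonempty set $\cA\setminus\cD_k$ is a single class. Thus $\Ds>0$ if, and only if, at least one of the following holds:
\begin{itemize}
\item some agent has $\cD_k=\cA$;
\item some $2$-connected block $B$ has $\bigcup_{k\in B}\cD_k=\cA$;
\item for some bridge $\{k,\ell\}$, the sets $\cA\setminus\cD_k$ and $\cA\setminus\cD_\ell$ are nonempty and lie in different $\approx_{k\ell}$-classes.
\end{itemize}
In other words, a single block must be able to do the job alone. On a $2$-connected graph, $\Ds=\Fc(0^+)$, so \eqref{eq:sa} equals $\Fc(b)$ and there is no loss in error exponents.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Public setting}

\emph{The Gaussian example of \cite{bms}.} All agents have unit-variance likelihoods with means $0$, $0.2$ and $1$. Let $\tx$ be the last hypothesis. By \cite[Lemma~1]{bms}, under the partial approach the log-odds against $\tx$ grow with almost sure slope
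\[
\EE_{\theta_0}\Big[\log\frac{\frac12\sum_{\theta\in\cA}L(\bm\xi|\theta)}{L(\bm\xi|\tx)}\Big],
\]
where $\theta_0$ is the true state. The integrand is strictly decreasing in $\xi$, so the two alternatives give different slopes. The beliefs are functions of the messages, and hence the leakage tends to its largest possible value, one bit. For unit-variance Gaussian data, $F_\sigma(b)=(\sqrt{D_\sigma}-\sqrt b\,)_+^2$. Since the agents are identical, $\Fm=\Fc$. By Theorem~\ref{th:exp}, this network can attain the exponents of a fusion center with exactly zero leakage.

\emph{Specialized agents.} Take two unit-variance Gaussian agents whose means are $(0,0)$ under $\tx$, and $(1,\delta)$ or $(\delta,1)$ under the two alternatives, where $0<\delta<1$. Here $\rho=1$. The divergence that determines $\Fc$ is proportional to $1+\delta^2$, and the one that determines $\Fm$ to $2\delta^2$. Zero leakage is possible, but it can cost an arbitrarily large factor in the exponents.

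\emph{Parity sensors.} Let $\Theta=\{0,1\}^d$ and $\tx=0$, with one agent observing a noisy version of each nonzero parity of $\theta$. Each of the $2^d-1$ agents detects $2^{d-1}$ alternatives, and each alternative is detected by $2^{d-1}$ agents. Hence $\rho=2-2^{1-d}$. Less than one bit needs to be disclosed, for every $d$, although identifying the alternative discloses nearly $d$ bits. Polling the agents in a fixed order until one objects discloses asymptotically at least $\log d$ bits, because fewer than $d$ parities cannot cover $\cA$. The case $d=2$ is the plant of the introduction.

\subsection{Self-aware setting}

Take three agents and three alternatives, with $\cD_k=\{\theta_k\}$. Then $\rho=3$, so a public conversation that verifies $\tx$ must identify the state. On the path $1$--$2$--$3$, private links do not suffice. At each bridge the sets $\cA\setminus\cD_k$ and $\cA\setminus\cD_\ell$ intersect, so $\Ds=0$, and some agent must acquire information about alternatives that it cannot distinguish itself. Adding the link $\{1,3\}$ makes the graph $2$-connected. The leakage to every agent can then vanish, with the exponents of a fusion center.

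\subsection{Concluding remarks}

Whether agents can verify one hypothesis without informing anyone about the others is decided by a covering number when messages are public, and by the blocks of the graph when links are private. Our lower bounds rely on independence across agents, since dependent data may act as a secret key. The optimal exponents are attained by fixed-horizon strategies, and we have not shown that one streaming rule attains them at all horizons. The best exponents at a fixed positive leakage, and the self-aware setting with colluding agents, also remain open.

\end{document}
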